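# Universal Density Estimation under Distribution Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online density estimation when every sample comes from a different, drifting distribution. We construct one estimator that knows neither the class of densities nor how they drift. Its long-run total variation error is at most twice the minimax risk of *every* time-invariant drift model over a totally bounded class, and the factor two is optimal. For bounded densities that move by at most $\Delta$ per step, a second estimator attains the minimax risk itself, up to an additive $O(\Delta^{1/3})$. This term does not depend on the complexity of the class and is optimal up to logarithms. We also bound the minimax Hellinger risk of an arbitrary drift model by the metric entropy of its trajectories, with no condition on likelihood ratios. As applications, we find the minimax rates for multivariate smooth densities under total variation and Wasserstein drift, and show that sliding windows can miss the optimal rate by a polynomial factor.

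## 1. Introduction

When the distribution of a data stream changes over time, old samples are plentiful but biased, and recent samples are relevant but few. The standard compromise is to pool the samples in a recent window. Mazzetto and Upfal (2023a) proved that this is minimax optimal in two settings: discrete distributions drifting in total variation, and univariate smooth densities drifting in $L_2$. For example, with $k$ symbols and drift $\Delta<1/k$ per step, the best long-run average error is $\Theta((k\Delta)^{1/3})$. They asked for a competitive estimator that does not know the drift.

Later work showed how to compete with the best window. However, a drift can have structure that no window exploits, such as trends, seasons or rigid motion. Suppose that an unknown Lipschitz density in $d$ dimensions is translated by at most $\Delta$ at each step. Every window estimator has error $\Omega(\Delta^{1/(d+3)})$. An estimator that learns the shape from the whole past, and tracks only the position, has error $O(\Delta^{1/3})$. The natural benchmark is therefore the minimax risk of the true drift model, whatever that model is.

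We show that this benchmark can be met for all time-invariant models at once, and we determine the price. The obstacle is that the total variation error of a prediction is never observed, and a single sample gives no unbiased estimate of it. In general, this costs a factor of exactly two.

Under gradual drift the cost is much smaller. We show that the long-run error of a predictor can be estimated about as accurately as one can track the bias of a single drifting coin, however complex the densities are. In the smooth models that we study, this accuracy is negligible compared with the risk. One estimator is then asymptotically minimax for all of them, including the leading constant.

To evaluate the benchmark, we prove a sequential version of the entropy bound of Le Cam and Birgé. It holds for arbitrary sets of trajectories and needs neither convexity nor bounded likelihood ratios.

### 1.1 Related Work

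Learning under drift was first analyzed for binary classification (Bartlett, 1992; Helmbold and Long, 1994; Barve and Long, 1997). Mazzetto and Upfal (2023b), Mazzetto (2024) and Han et al. (2024) choose a window from the data and nearly match the error bound of the best window. Their guarantees hold at a prescribed time. Ours concern the average over time, against a stronger benchmark. Baby and Wang (2019) study the forecasting of sequences of bounded variation, and Brock and Nagler (2026) study weighted risk minimization.

Competing with all finite-memory rules is the idea behind universal prediction (Feder et al., 1992). The closest work to our main theorem is the universal filtering of Weissman et al. (2007), from which we take the idea of giving estimated losses to a prediction algorithm. Their hidden signal takes finitely many values and is seen through an invertible channel, so unbiased loss estimates exist. In our problem they do not.

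Bousquet et al. (2019) found the optimal factor two for agnostic density estimation from i.i.d. samples. Proposition 4.4 is an online counterpart, proved in the style of Blackwell (1956). Our lower bound uses moment matching, as in Lepski et al. (1999).

Entropy bounds for the Hellinger risk go back to Le Cam (1973) and Birgé (1983). The $\rho$-estimators of Baraud et al. (2017) allow non-identical distributions and unbounded likelihood ratios, but they use the whole sample, including the future. We borrow their use of bounded test statistics. Sequential bounds are usually derived from the logarithmic loss, which requires Kullback–Leibler covers or control of density ratios (Haussler and Opper, 1997; Yang and Barron, 1999; Foster et al., 2021). In Theorem 5.1, the new part is the unconditional upper bound. The converse adapts the argument of Haussler and Opper.

### 1.2 Our Contributions

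1. We give an estimator that is within a factor two of minimax for all time-invariant drift models over totally bounded classes, and we show that two is optimal (Section 4).
2. For bounded densities under gradual drift, we show that the additive price of not knowing the model is $\Delta^{1/3}$, up to logarithms (Section 4).
3. We bound the Hellinger risk of every drift model by its entropy, with a converse under mild conditions (Section 5).
4. We obtain the minimax rates for smooth densities under total variation and Wasserstein drift, and separate them from the rates of window estimators (Section 6).

## 2. Preliminary

Distributions are identified with their densities with respect to a fixed $\sigma$-finite measure on a sample space $\mathcal X$. We write
$$\mathrm{TV}(p,q)=\tfrac12\int|p-q|,\qquad H^2(p,q)=\int(\sqrt p-\sqrt q)^2 .$$
Both are jointly convex, and $\mathrm{TV}\le H$.

A *trajectory* is a sequence of distributions $S=(P_1,P_2,\dots)$. It generates independent samples $X_t\sim P_t$. An *estimator* $A$ outputs at time $t$ a density $A_t$ that is a measurable function of $X_{<t}=(X_1,\dots,X_{t-1})$. For a nonempty set $\mathcal S$ of trajectories, let
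$$R_n(A,\mathcal S)=\sup_{S\in\mathcal S}\frac1n\sum_{t=1}^n\mathbb E\,\mathrm{TV}(A_t,P_t),\qquad \Pi_n(\mathcal S)=\inf_A R_n(A,\mathcal S),$$
and let $R(A,\mathcal S)=\limsup_n R_n(A,\mathcal S)$. A superscript $H$ means that $H^2$ replaces $\mathrm{TV}$ as the loss.

Mazzetto and Upfal (2023a) also let $A_t$ depend on $X_t$. If consecutive distributions are within $\Delta$ in total variation, this changes $\Pi_n$ by at most $\Delta+1/n$. The standard facts that we use are stated in Appendix A.

## 3. Distribution Drift

**Definition 3.1.** A *drift model* is a nonempty set $\mathcal S$ of trajectories. Its *class* is the set of distributions that occur in them. The model is *admissible* if:

1. it is time-invariant: $(P_1,P_2,\dots)\in\mathcal S$ implies $(P_2,P_3,\dots)\in\mathcal S$;
2. its class is totally bounded in total variation.

Time invariance allows a bound on each step in any metric, a bound for each lag, smooth trends, periodic patterns, occasional jumps, and combinations of these. Some such condition is necessary for a universal result, since a model with a single trajectory always has zero minimax risk.

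In a time-invariant model an estimator can be restarted, so $n\Pi_n$ is subadditive. Hence
$$\Pi(\mathcal S)=\lim_n\Pi_n(\mathcal S)=\inf_n\Pi_n(\mathcal S)$$
exists, and so does $\Pi^H(\mathcal S)$. We describe the speed of the drift by the nondecreasing sequence
$$\Delta_m(\mathcal S)=\sup\{\mathrm{TV}(P_t,P_{t+i}) : S\in\mathcal S,\ t\ge1,\ 0\le i<m\}.$$

**Definition 3.2.** A *window estimator* of length $r$ outputs, at each time $t>r$, a fixed function of the multiset $\{X_{t-r},\dots,X_{t-1}\}$. The function is arbitrary, and both it and $r$ may depend on the model.

## 4. Estimation under an Unknown Drift Model

In this section $\mathcal X=[0,1]^d$ with Lebesgue measure. Discrete distributions are included as step densities.

**Theorem 4.1.**

(a) There is an estimator $A$ such that, for every admissible model $\mathcal S$,
$$R(A,\mathcal S)\le 2\,\Pi(\mathcal S).$$

(b) For every $B\ge1$ there is an estimator $A$ such that, for every admissible model $\mathcal S$ whose densities are at most $B$,
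$$R(A,\mathcal S)\le \Pi(\mathcal S)+20\inf_{m\ge1}\Big(\sqrt{B/m}+\Delta_m(\mathcal S)\Big).$$

Neither estimator is given the class or the sequence $\Delta_m$. If the drift per step is at most $\Delta$, then $\Delta_m\le(m-1)\Delta$. Taking $m=\lceil (B/\Delta^2)^{1/3}\rceil$ in (b) gives
$$R(A,\mathcal S)\le\Pi(\mathcal S)+40(B\Delta)^{1/3}.$$
Both guarantees are essentially the best possible.

**Theorem 4.2.**

(a) If an estimator satisfies $R(A,\mathcal S)\le\rho\,\Pi(\mathcal S)$ for all admissible $\mathcal S$, then $\rho\ge2$.

(b) There are $c,\Delta_0>0$ with the following property. For every $0<\Delta\le\Delta_0$ and every estimator $A$, some admissible model with densities at most $2$ and total variation drift at most $\Delta$ per step has
$$R(A,\mathcal S)\ge\Pi(\mathcal S)+\frac{c\,\Delta^{1/3}}{\ln^{3/2}(1/\Delta)}.$$

### 4.1 Upper Bound

We first find a countable family that contains a nearly minimax estimator for each admissible model. We then compete with this family without observing its losses.

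Given a partition of $\mathcal X$ into equal dyadic cubes, let $\bar P$ be the histogram obtained by averaging $P$ over each cube. A *filter* consists of a period $r$, such a partition, and a table. The table assigns a histogram with rational values to every sequence of fewer than $r$ cubes. At time $t=ir+s$, with $1\le s\le r$, the filter outputs the entry for the cubes containing $X_{ir+1},\dots,X_{t-1}$. We enumerate the filters as $F^1,F^2,\dots$.

**Proposition 4.3.** Every admissible model satisfies $\inf_jR(F^j,\mathcal S)\le\Pi(\mathcal S)$.

*Proof.* Fix $\delta>0$, and choose $r$ and $A$ with $R_r(A,\mathcal S)\le\Pi(\mathcal S)+\delta$. The maps $P\mapsto\bar P$ are contractions in total variation, and they converge to the identity as the cubes shrink. The convergence is therefore uniform on the class. Choose a partition with $\mathrm{TV}(P,\bar P)\le\delta/r$ throughout the class.

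We modify $A$ in four steps.

1. Replace each sample by an independent uniform point of its cube. The law of the input moves by at most $\delta$ in total variation, so the risk grows by at most $\delta$.
2. Replace the output by its histogram. This costs at most $\delta$.
3. Average the output over the uniform points. By convexity, this does not increase the risk.
4. Round the finitely many outputs to rational histograms, at a cost of at most $\delta$.

Repeating the resulting rule every $r$ steps gives a filter. By time invariance, its expected average error in each complete period is at most $\Pi(\mathcal S)+4\delta$. ∎

Both of our estimators work in epochs $\ell=1,2,\dots$. Epoch $\ell$ uses the outputs of $F^1,\dots,F^\ell$, and a dyadic partition of side at most $2^{-\ell}$ that refines all their partitions. The epoch is divided into blocks of $b_\ell$ steps. Weights $w_1,\dots,w_\ell$ start uniform and are updated after each block by exponential weights with rate $1/\ell$ (Fact A.1).

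**Proposition 4.4.** With $b_\ell=1$, there is a rule such that, for every trajectory and every $j\le\ell$, the first $T$ steps of epoch $\ell$ satisfy
$$\mathbb E\sum_t\mathrm{TV}(A_t,P_t)\le2\,\mathbb E\sum_t\mathrm{TV}(F^j_t,P_t)+\ell\ln\ell+T/\ell .$$

*Proof.* Identify histograms with vectors of cube probabilities. Let $A_t$ minimize $Q\mapsto\sum_jw_j\mathrm{TV}(F^j_t,Q)$ over the simplex. The subgradient optimality condition gives vectors $f_j$ with entries in $[-\frac12,\frac12]$ such that
$$\langle f_j,F^j_t-A_t\rangle=\mathrm{TV}(F^j_t,A_t),\qquad \sum_jw_j\langle f_j,Q-A_t\rangle\le0\quad\text{for all }Q\text{ in the simplex}.$$
Let $e_t$ be the indicator vector of the cube containing $X_t$, and give filter $j$ the gain $g_{j,t}=\langle f_j,e_t-A_t\rangle\in[-1,1]$. The weighted average gain is nonpositive, so Fact A.1 yields $\sum_tg_{j,t}\le\ell\ln\ell+T/\ell$. On the other hand,
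$$\mathbb E[g_{j,t}\mid X_{<t}]\ge\mathrm{TV}(F^j_t,A_t)-\mathrm{TV}(F^j_t,P_t)\ge\mathrm{TV}(A_t,P_t)-2\,\mathrm{TV}(F^j_t,P_t).$$
Sum over $t$ and take expectations. ∎

The next proposition is the main step for part (b). For a block $I$ of epoch $\ell$, let
$$L_j=\frac1{b_\ell}\sum_{t\in I}\mathrm{TV}(F^j_t,P_t).$$
Let $\varepsilon_\ell$ be the supremum of $\mathrm{TV}(P,\bar P)$ over the class, for the partition of epoch $\ell$. In an admissible model, $\varepsilon_\ell\to0$.

**Proposition 4.5.** Given $B$ and $\ell$, one can choose $b_\ell$ and scores $y_1,\dots,y_\ell\in[0,1]$, computed from the data available at the end of a block, with the following property. For every model with densities at most $B$, every trajectory in it, and every $m\le4^\ell$,
$$\mathbb E\max_{j\le\ell}|y_j-L_j|\le10\sqrt{B/m}+\Delta_m+\varepsilon_\ell+1/\ell .$$

*Proof.* Write $\rho_m=\sqrt{B/m}$, and let $k$ be the number of cubes.

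*A surrogate loss.* For $v\in[0,B]^m$, let $Z_1,\dots,Z_m\in\{0,B\}$ be independent with $\mathbb EZ_i=v_i$, and put
$$G_m(a;v)=\mathbb E\Big|a-\frac1m\sum_iZ_i\Big| .$$
This is a polynomial in $v$ that is affine in each coordinate. We extend it to all $v\in\mathbb R^m$. Since $\mathrm{Var}(Z_i)\le Bv_i$, for $v\in[0,B]^m$ we have
$$\big|G_m(a;v)-|a-v_1|\big|\le\rho_m\Big(\frac1m\sum_iv_i\Big)^{1/2}+\frac1m\sum_i|v_i-v_1| .\tag{1}$$

Write $F^j_t(C)$ and $\bar P_t(C)$ for the values of these densities on a cube $C$. Define
$$U_{j,t,m}=\frac1{2k}\sum_CG_m\big(F^j_t(C);\,k\mathbf 1_{\{X_t\in C\}},\dots,k\mathbf 1_{\{X_{t+m-1}\in C\}}\big).$$
Given $X_{<t}$, the last $m$ arguments are independent, with means $\bar P_t(C),\dots,\bar P_{t+m-1}(C)\in[0,B]$. Because $G_m$ is affine in each of them, $\mathbb E[U_{j,t,m}\mid X_{<t}]$ is obtained by substituting these means. Now apply (1) and average over the cubes. Each histogram has average value one, so Jensen's inequality gives
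$$\big|\mathbb E[U_{j,t,m}\mid X_{<t}]-\mathrm{TV}(F^j_t,P_t)\big|\le\rho_m+\Delta_m+\varepsilon_\ell .\tag{2}$$
The number of cubes does not appear in this bias. It affects only the variance, which we remove by averaging over time.

*Averaging.* For $m\in\{1,4,\dots,4^\ell\}$, let $\hat L_{j,m}$ be $1/b_\ell$ times the sum of $U_{j,t,m}$ over the times $t\in I$ with $t+m-1\in I$. All these variables $U$ are bounded by a constant $\Gamma$ that depends only on $B$ and the epoch.

The centered variables $U_{j,t,m}-\mathbb E[U_{j,t,m}\mid X_{<t}]$ are orthogonal at times that differ by at least $m$. Their sum, divided by $b_\ell$, thus has expected absolute value at most $2\Gamma\sqrt{2m/b_\ell}$. The omitted times change $L_j$ by at most $m/b_\ell$. There are finitely many pairs $(j,m)$, so for large enough $b_\ell$ there is a random variable $\zeta\ge0$ with $\mathbb E\zeta\le\varepsilon_\ell+1/\ell$ and
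$$|\hat L_{j,m}-L_j|\le\rho_m+\Delta_m+\zeta\quad\text{for all these }j,m .\tag{3}$$

*Adapting to the drift.* We use a variant of Lepski's method. Fix $j$ and set $z_1=\hat L_{j,1}$. Let $z_{4m}$ be the point of $[z_m-2\rho_m,z_m+2\rho_m]$ closest to $\hat L_{j,4m}$. Let $y_j$ be $z_{4^\ell}$, clipped to $[0,1]$.

Fix a power of four $m^\circ\le4^\ell$, and put $\zeta'=\Delta_{m^\circ}+\zeta$. We claim that $|z_m-L_j|\le\rho_m+\zeta'$ for all powers of four $m\le m^\circ$. This follows from (3) whenever $z_m=\hat L_{j,m}$. If instead $z_{4m}=z_m+2\rho_m<\hat L_{j,4m}$, then (3) and induction give
$$L_j-\zeta'\le z_{4m}\le L_j+\rho_{4m}+\zeta' .$$
The remaining case is symmetric, which proves the claim.

After $m^\circ$, the sequence moves by at most $4\rho_{m^\circ}$ in total. Hence $|y_j-L_j|\le5\rho_{m^\circ}+\Delta_{m^\circ}+\zeta$. For a general $m\le4^\ell$, take the largest power of four $m^\circ\le m$, so that $\rho_{m^\circ}\le2\rho_m$. ∎

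*Proof of Theorem 4.1.* For (a), use the rule of Proposition 4.4.

For (b), output $A_t=\sum_jw_jF^j_t$, and update the weights with the gains $-y_j$. Fix $j$ and $m$, and consider an epoch with $\ell\ge j$ and $4^\ell\ge m$. Combine convexity, Fact A.1 and Proposition 4.5, and charge $b_\ell$ for an incomplete block. Over the first $T$ steps of the epoch,
$$\mathbb E\sum_t\mathrm{TV}(A_t,P_t)\le\mathbb E\sum_t\mathrm{TV}(F^j_t,P_t)+T\Big(20\sqrt{B/m}+2\Delta_m+2\varepsilon_\ell+\frac3\ell\Big)+b_\ell(1+\ell\ln\ell).$$

In both cases, let epoch $\ell$ consist of whole blocks and last at least $\ell\sum_{i\le\ell+1}b_i(1+i\ln i)$ steps. The terms $b_\ell(1+\ell\ln\ell)$ accumulated up to time $n$ then sum to $o(n)$. So do the terms involving $\varepsilon_\ell$ and $1/\ell$, and the losses in any fixed number of initial epochs. These bounds are uniform over $\mathcal S$.

We obtain $R(A,\mathcal S)\le2R(F^j,\mathcal S)$ in case (a), and
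$$R(A,\mathcal S)\le R(F^j,\mathcal S)+20\sqrt{B/m}+2\Delta_m$$
in case (b). Take the infimum over $j$ and $m$, and apply Proposition 4.3. ∎

### 4.2 Lower Bound

For each part we construct two models that can generate exactly the same law of the samples, but call for different estimates.

Split $\mathcal X$ into $2k$ cells of equal measure, arranged in $k$ pairs. For $u\in[-1,1]^k$, let $P^u$ have density $1+u(x)$ on the first cell of pair $x$, and $1-u(x)$ on the second. Then $\mathrm{TV}(P^u,P^v)=\|u-v\|_1/(2k)$.

For any distribution $Q$, let $a(x)$ be $k$ times the difference between its masses on the first and second cells of pair $x$, clipped to $[-1,1]$. The triangle inequality gives
$$\mathrm{TV}(Q,P^u)\ge\|a-u\|_1/(2k).\tag{4}$$

*Proof of Theorem 4.2(a).* Let $\mathcal S_0$ contain only the constant trajectory $P^u$ with $u\equiv1/k$. Let $\mathcal S_1$ contain all sequences of the distributions $P^{e_x}$, where $e_x$ is a standard basis vector. Then $\Pi(\mathcal S_0)=0$. Always predicting the uniform density shows that $\Pi(\mathcal S_1)\le1/(2k)$.

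If the indices $x$ are independent and uniform, the samples from $\mathcal S_1$ are i.i.d. with law $P^u$. The hypothesis gives $R(A,\mathcal S_0)=0$, so the expected average distance from $A_t$ to $P^u$ tends to zero. Consequently
$$R(A,\mathcal S_1)\ge\mathrm{TV}(P^u,P^{e_x})=(1-1/k)/k .$$
Thus $\rho\ge2(1-1/k)$ for every $k$. ∎

*Proof of Theorem 4.2(b).* Let $m=\lceil\Delta^{-2/3}\rceil$, and choose a rational $\sigma\in[\frac1{8\sqrt m},\frac1{4\sqrt m}]$. Let $N=2J+1\ge3$ be the least odd integer with $4^{-N}\le\Delta/4$.

*Step 1: matching moments, different medians.* Let $Y$ be binomial with parameters $(N,\frac12)$. For $i\in\{0,1\}$, let $\mu_i$ be the law of $\xi=\sigma(2Y-N)/N$ given $Y\equiv i\pmod2$. The $N$-th finite difference annihilates polynomials of degree below $N$. Hence $\mu_0$ and $\mu_1$ have the same moments of all orders below $N$.

Put $f_i(a)=\mathbb E_{\mu_i}|a-\xi|$. The two laws are reflections of each other, so the convex function $f_0+f_1$ is even and is minimized at $0$. Each $f_i$ is affine on $[-\sigma/N,\sigma/N]$. The absolute value of its slope there is
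$$|\mu_0(\xi<0)-\mu_1(\xi<0)|=4^{-J}\Big|\sum_{s\le J}(-1)^s\binom Ns\Big|=4^{-J}\binom{2J}J\ge\frac1{2\sqrt N}.$$
Therefore
$$\min(f_0+f_1)-\min f_0-\min f_1\ge\sigma N^{-3/2}.\tag{5}$$

*Step 2: making the match exact.* Let $M_i$ be the law of $m$ signs that are independent with mean $\xi$ given $\xi\sim\mu_i$. Its Fourier coefficient at a set $T\subseteq\{1,\dots,m\}$ is $\mathbb E_{\mu_i}\xi^{|T|}$. By Cauchy–Schwarz and Parseval's identity,
$$\alpha:=\mathrm{TV}(M_0,M_1)\le\Big(\sum_{s\ge N}\binom ms\sigma^{2s}\Big)^{1/2}\le\Big(\sum_{s\ge N}16^{-s}\Big)^{1/2}\le\frac\Delta2 .$$

Let $\tilde\mu_i$ be the law of the constant path $(\xi,\dots,\xi)\in[-1,1]^m$ under $\mu_i$. Define a law on paths by
$$\nu_i=\frac{\tilde\mu_i+(M_{1-i}-M_i)_+}{1+\alpha}.$$
Write $\chi_T(z)=\prod_{s\in T}z_s$. The measures $\tilde\mu_i$ and $M_i$ give the same integral to $\chi_T$, so
$$\int\chi_T\,d\nu_i=\frac1{1+\alpha}\int\chi_T\,d\max(M_0,M_1),\tag{6}$$
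which does not depend on $i$. Both laws have finite support and rational masses. We can thus choose $K\ge4m/\Delta$ such that each $\nu_i$ is the empirical law of a list of $K$ paths.

*Step 3: the models.* Take $k=mK$ pairs, divided into $m$ groups of $K$. For group $g$, cut the integers into intervals of length $m$ that begin at times congruent to $g$ modulo $m$. During each interval, the coordinates $u_t(x)$ of the group follow the $K$ paths of the $i$-th list, in an arbitrary order. Let $\mathcal S_i$ consist of all resulting trajectories $(P^{u_t})_{t\ge1}$ and their shifts. Its class is finite, and its densities are at most $2$.

At each step, one group begins a new interval and contributes at most $(\sigma+\alpha)/m$ to the drift. In every other group only the nonconstant paths move, and the group contributes at most $\alpha/m$. The drift is therefore at most $\sigma/m+\alpha\le\Delta$.

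Every coordinate marginal of $\nu_i$ is within $\alpha$ of $\mu_i$ in total variation. Always predicting $P^u$, with all coordinates of $u$ equal to a minimizer of $f_i$, gives
$$\Pi(\mathcal S_i)\le\tfrac12\min f_i+\alpha.\tag{7}$$

*Step 4: the samples have the same law.* Choose all the orders independently and uniformly. The joint density of the first $n$ samples is the expectation of $\prod_t(1\pm u_t(x_t))$, where $x_t$ is the pair containing $X_t$. Expand this product. Each expectation factors over groups and intervals.

A single factor is the average of $\prod_a\chi_{T_a}(z^a)$ over tuples $(z^a)$ of distinct entries of the list. The sets $T_a$ are disjoint, because there is one sample at each time. By inclusion–exclusion over coincidences among the entries, this average is a fixed polynomial in the sums $\sum_z\chi_T(z)$, where $T$ ranges over unions of the sets $T_a$. By (6), it is the same for both lists. The samples thus have the same law under the two priors.

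*Step 5: the excess risk.* Fix $t$, and let $a_t$ be the vector associated with $A_t$ in (4). The posterior given $X_{<t}$ also factors over groups and intervals. In each group, fewer than $m$ pairs have received a sample during the current interval. Given their paths, the path of any other pair is uniform among the remaining entries of the list.

Hence, for all but a fraction $m/K$ of the pairs, the posterior law of $u_t(x)$ is within $\alpha+m/K$ of $\mu_i$. Since $|a_t(x)-u_t(x)|\le2$, inequality (4) gives, under prior $i$,
$$\mathbb E\,\mathrm{TV}(A_t,P_t)\ge\frac1{2k}\sum_x\mathbb Ef_i(a_t(x))-\alpha-\frac{2m}K .$$
By Step 4, the law of $a_t$ does not depend on $i$. Add the two inequalities, average over $t$, and use (5) and (7):
$$\sum_{i=0}^1\big(R(A,\mathcal S_i)-\Pi(\mathcal S_i)\big)\ge\frac{\sigma}{2N^{3/2}}-3\Delta .$$
Since $\sigma\asymp\Delta^{1/3}$ and $N\asymp\ln(1/\Delta)$, one of the two models has the claimed excess risk. ∎

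## 5. Minimax Rate for the Average Risk

We now return to a general sample space and an arbitrary drift model. The distance between two trajectories is
$$d_n(S,S')=\Big(\frac1n\sum_{t\le n}H^2(P_t,P'_t)\Big)^{1/2}.$$
Let $\mathcal N_n(\varepsilon)$ be the least number of closed $d_n$-balls of radius $\varepsilon$ that cover $\mathcal S$, and define
$$\mathcal E_n(\mathcal S)=\inf_{\varepsilon>0}\Big(\varepsilon^2+\frac{\ln\mathcal N_n(\varepsilon)}n\Big)\le2 .$$

**Theorem 5.1.** For every drift model and every $n$,
$$\Pi^H_n(\mathcal S)\le544\,\mathcal E_n(\mathcal S).$$
Conversely, suppose that $\mathcal E_n>0$.

(i) If $\mathrm{KL}(P\|Q)\le\kappa H^2(P,Q)$ throughout the class, then $\Pi_n^H\ge\mathcal E_n/(64\kappa)$.

(ii) If the densities of the class are dominated by a function with integral $B$, then $\Pi^H_n\ge\mathcal E_n/\big(384\ln(64B/\mathcal E_n)\big)$.

By Fact A.2, condition (i) holds when the densities lie between two positive constants. The converse needs some condition: constant point masses on a countably infinite set have $\Pi_n^H\le2/n$ and $\mathcal E_n=2$.

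### 5.1 Upper Bound

Consider countably many estimators $q_j$, with positive prior weights $\pi_j$ that sum to one. Start from $W_{j,1}=\pi_j$. At time $t$, output
$$A_t=\frac{\sum_jW_{j,t}\,q_{j,t}}{\sum_jW_{j,t}},$$
and then update
$$W_{j,t+1}=W_{j,t}\Big(1+\frac{\psi_{j,t}(X_t)}{17}\Big),\qquad \psi_{j,t}=\frac{q_{j,t}-A_t}{q_{j,t}+A_t}\in[-1,1],$$
with $0/0=0$. Unlike Bayes' rule, this update never discards an estimator because of one unexpected sample.

**Proposition 5.2.** Let $(X_t)$ be any process whose conditional law given $X_{<t}$ has density $P_t$. There is a nonnegative supermartingale $(M_n)$ with $M_0=1$ such that, for all $n$ and $j$,
$$\sum_{t\le n}H^2(A_t,P_t)\le84\sum_{t\le n}H^2(q_{j,t},P_t)+544\ln\frac1{\pi_j}+272\ln M_n .$$

*Proof.* For fixed $s>0$, the function $q\mapsto(q-s)/(q+s)$ is concave on $q\ge0$. Jensen's inequality gives $\sum_jW_{j,t}\psi_{j,t}\le0$. The total weight therefore never increases, and $W_{j,t}\le1$.

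Fix $j$ and $t$, and drop these indices. Put $a=\int\psi^2(q+A)$ and $e=H^2(q,P)$. Then $H^2(q,A)\le a$. Also $\int\psi q=a/2$, because $\int\psi(q+A)=0$.

Write $P-q=2\sqrt q(\sqrt P-\sqrt q)+(\sqrt P-\sqrt q)^2$. By Cauchy–Schwarz,
$$\int\psi P\ge\frac a2-2\sqrt{ae}-e\ge\frac a4-5e .$$
Since $P\le2q+2(\sqrt P-\sqrt q)^2$, we also have $\int\psi^2P\le2a+2e$.

For $|z|\le1/17$, we have $(1+z)^{-1}\le1-z+\frac{17}{16}z^2$. Hence
$$\int\frac{P}{1+\psi/17}\le1-\frac1{17}\Big(\frac a4-5e-\frac{a+e}8\Big)\le\exp\Big(-\frac{a-41e}{136}\Big).$$
It follows that
$$M_{j,n}=\frac{\pi_j}{W_{j,n+1}}\exp\Big(\sum_{t\le n}\frac{a_{j,t}-41e_{j,t}}{136}\Big)$$
is a supermartingale that starts at one. So is $M_n=\sum_j\pi_jM_{j,n}$. As $W_{j,n+1}\le1$,
$$\sum_{t\le n}a_{j,t}\le41\sum_{t\le n}e_{j,t}+272\ln\frac1{\pi_j}+136\ln M_n .$$
Finally, $H^2(A_t,P_t)\le2a_{j,t}+2e_{j,t}$. ∎

To obtain the upper bound of Theorem 5.1, take the $q_j$ to be the centers of a cover, with the uniform prior, and use $\mathbb E\ln M_n\le0$.

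The proposition has two further consequences. First, it holds for all $j$ at once, so the bound remains valid when the trajectory is chosen in response to the samples. Second, it gives adaptation at a finite horizon. Given models $\mathcal S_1,\mathcal S_2,\dots$, spread prior mass $1/(i(i+1))$ over a nearly optimal cover of $\mathcal S_i$. The resulting estimator has risk $O\big(\mathcal E_n(\mathcal S_i)+\ln(i+1)/n\big)$ on every $\mathcal S_i$.

### 5.2 Lower Bound

Take $\varepsilon^2=\mathcal E_n/2$, so that $\ln\mathcal N_n(\varepsilon)\ge n\mathcal E_n/2>0$. A greedy construction gives finitely many trajectories in $\mathcal S$, at pairwise distances above $\varepsilon$, whose number $M$ is at least $\max(2,e^{n\mathcal E_n/2})$. Let $V$ be a uniformly chosen index, and let $p_v$ be the density of $X=(X_1,\dots,X_n)$ under trajectory $v$.

Put $y=e^{-n\mathcal E_n/4}$. For $v\ne v'$,
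$$\int\sqrt{p_vp_{v'}}=\prod_t\big(1-\tfrac12H^2(P^v_t,P^{v'}_t)\big)\le y .$$
The mutual information $I(V;X)$ is the expected logarithm of the ratio of posterior to prior. Replacing the posterior by weights proportional to $\sqrt{p_v(X)}$ can only decrease this expectation. By Jensen's inequality,
$$I(V;X)\ge-\mathbb E\ln\frac1M\sum_v\sqrt{\frac{p_v(X)}{p_V(X)}}\ge-\ln\Big(\frac1M+\Big(1-\frac1M\Big)y\Big).$$
The argument of the last logarithm is at most $\min\{2y,(1+y)/2\}\le y^{1/4}$. Thus
$$I(V;X)\ge n\mathcal E_n/16.\tag{8}$$

Let $P'_t$ be a conditionally independent draw from the posterior of $P_t$ given $X_{<t}$. For every estimator, the triangle inequality gives $\mathbb EH^2(P_t,P'_t)\le4\,\mathbb EH^2(A_t,P_t)$. The posterior mean minimizes the expected Kullback–Leibler divergence. By the chain rule,
$$I(V;X)\le\sum_t\mathbb E\,\mathrm{KL}(P_t\|Q_t)$$
whenever $Q_t$ is a function of $P'_t$.

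In case (i), take $Q_t=P'_t$. This gives $I(V;X)\le4\kappa n\Pi^H_n$, and (8) yields the claim.

In case (ii), write the dominating function as $Bu$, where $u$ is a density. Put $x=64B/\mathcal E_n\ge32$, $\lambda=B/x^2$ and $L=2+2\ln x$. Take $Q_t=(1-\lambda)P'_t+\lambda u$, so that $P_t\le x^2Q_t$. Fact A.2, the convexity of $H^2$ and (8) give
$$\mathcal E_n/16\le L(4\Pi_n^H+2\lambda).$$
Since $L\le x$, we have $2\lambda L\le\mathcal E_n/32$. The claim follows from $L\le3\ln x$. ∎

## 6. Smooth Density Estimation

Let $\mathcal F_\beta$ be the set of densities on the torus $[0,1]^d$ that are at least $\frac12$ and have $\beta$-Hölder norm at most $2$. The norm includes the supremum norm, and $\beta=1$ means Lipschitz.

Let $\mathcal S(\beta,\gamma,\Delta)$ contain all trajectories in $\mathcal F_\beta$ whose consecutive distributions are within $\Delta$ of each other. The distance is total variation for $\gamma=0$, and the $1$-Wasserstein distance for $\gamma=1$. In this section $\Delta$ is sufficiently small, and constants may depend on $\beta$ and $d$. The proofs are in Appendix B.

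**Theorem 6.1.** Let $\beta>0$, $\gamma\in\{0,1\}$ and $\mathcal S=\mathcal S(\beta,\gamma,\Delta)$.

(a) $\Pi(\mathcal S)\asymp\Delta^{\beta/(3\beta+d+\gamma)}$ and $\Pi^H(\mathcal S)\asymp\Delta^{2\beta/(3\beta+d+\gamma)}$.

(b) The estimator of Theorem 4.1(b) with $B=2$ satisfies $R(A,\mathcal S)/\Pi(\mathcal S)\to1$ as $\Delta\to0$.

(c) Every window estimator has $R^H(A,\mathcal S)\gtrsim\Delta^\theta$, where
$$\frac1\theta=\frac{2\beta+d}{2\beta}+\frac{\beta+d+\gamma}{2\beta+d}.$$

The estimator in (b) is the same for all $\beta$, $\gamma$ and $\Delta$. The rate in (c) is polynomially worse than minimax whenever $\beta>\gamma$, and so always under total variation drift. The reason is that the drift may concentrate in a small region, which then needs a shorter window than the rest of the space.

The gap is larger for the non-convex model of the introduction. Let $\mathcal T(\Delta)$ contain the trajectories $P_t(x)=f(x-z_t)$ with $f\in\mathcal F_1$ and $|z_{t+1}-z_t|\le\Delta$.

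**Theorem 6.2.** The estimator of Theorem 4.1(a) satisfies $R(A,\mathcal T(\Delta))\lesssim\Delta^{1/3}$. Every window estimator has $R(A,\mathcal T(\Delta))\gtrsim\Delta^{1/(d+3)}$.

## 7. Conclusion and Open Questions

For the long-run average risk, a time-invariant drift model need not be known. Not knowing it costs a factor of two in general, and an additive term of order about $\Delta^{1/3}$ for bounded densities under gradual drift.

Theorem 4.1 is asymptotic in the length of the stream, and the blocks in Proposition 4.5 can be exponentially long. We make no claim of computational efficiency. How quickly the additive guarantee can be reached is open, as is the logarithmic factor in Theorem 4.2(b). Our upper bounds control the average error, and a comparable theory for the error at a prescribed time in non-convex models remains to be found.

## A. Technical Propositions

**Fact A.1** (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Suppose that $\ell$ experts receive gains $g_{j,t}\in[-1,1]$, and that the weights $w_{j,t}$ are proportional to $\exp(\eta\sum_{s<t}g_{j,s})$. For all $j$ and $T$,
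$$\sum_{t\le T}g_{j,t}\le\sum_{t\le T}\sum_iw_{i,t}g_{i,t}+\frac{\ln\ell}\eta+\frac{\eta T}2 .$$

**Fact A.2** (Birgé and Massart, 1998). If $P\le bQ$, then $\mathrm{KL}(P\|Q)\le(2+\ln b)H^2(P,Q)$.

**Fact A.3** (van der Vaart and Wellner, 1996, Theorem 2.7.5). The monotone functions from $[0,1]$ to $[0,1]$ have an $L_2$ cover of radius $\delta$ and size $e^{O(1/\delta)}$. By the Jordan decomposition, the functions with supremum norm and variation at most $V$ have such a cover of size $e^{O(V/\delta)}$.

**Fact A.4** (Tsybakov, 2009, Lemma 2.9). For $M\ge8$, there are at least $2^{M/8}$ sign vectors of length $M$ at pairwise Hamming distance at least $M/8$.

**Fact A.5** (periodized Daubechies scaling functions; Giné and Nickl, 2016, Chapter 4). For each dyadic $h\le1$ there are $D=h^{-d}$ orthonormal functions $\varphi_i$ on the torus with the following properties.

- Projection onto their span approximates each member of $\mathcal F_\beta$ within $O(h^\beta)$ in $L_2$.
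- $\|\varphi_i\|_1\lesssim h^{d/2}$.
- Every sum $\sum_i\pm\varphi_i$ has supremum norm $O(h^{-d/2})$ and Lipschitz constant $O(h^{-d/2-1})$.

**Fact A.6** (see Birgé, 1986). Estimating a density of $\mathcal F_\beta$ from $r$ i.i.d. samples has minimax risk $\Omega(r^{-\beta/(2\beta+d)})$ in total variation, and hence $\Omega(r^{-2\beta/(2\beta+d)})$ in $H^2$.

## B. Proofs for Smooth Density Estimation

On $\mathcal F_\beta$, the Hellinger and $L_2$ distances are equivalent, and condition (i) of Theorem 5.1 holds. The models of Section 6 are admissible by the Arzelà–Ascoli theorem.

Fix a nonzero smooth function $\phi$ with integral zero and compact support in $(0,1)^d$. For an integer $r\ge2$, let $\tau_t=\mathrm{dist}(t,r\mathbb Z)/r$. This sequence has period $r$ and increments at most $1/r$. Its variance over a period is bounded below by a positive absolute constant.

### B.1 Upper Bound of Theorem 6.1(a)

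Let $x(p)\in\mathbb R^D$ be the coefficients of $p$ in the system of Fact A.5. Let $d_\gamma$ be the distance that defines the drift. Testing $p-q$ against the sums $\sum_i\pm\varphi_i$ gives
$$\|x(p)-x(q)\|_1\lesssim h^{-d/2-\gamma}\,d_\gamma(p,q).\tag{9}$$

Choose a dyadic $h\asymp\Delta^{1/(3\beta+d+\gamma)}$. Given a trajectory, concatenate the $D$ sequences $(x_i(P_t))_{t\le n}$. By (9), the resulting sequence of length $nD$ has variation and supremum norm at most
$$V=O(n\Delta h^{-d/2-\gamma}+D).$$
View it as a step function on $[0,1]$, and apply Fact A.3 with $\delta=h^{\beta+d/2}$. Two trajectories whose sequences lie in the same ball satisfy $d_n^2\lesssim D\delta^2+h^{2\beta}\lesssim h^{2\beta}$. Hence
$$\limsup_n\mathcal E_n\lesssim h^{2\beta}+\Delta h^{-\beta-d-\gamma}\asymp h^{2\beta}.$$
Theorem 5.1 gives $\Pi^H\lesssim h^{2\beta}$. Since $\mathrm{TV}\le H$, Jensen's inequality gives $\Pi\le\sqrt{\Pi^H}\lesssim h^\beta$. ∎

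### B.2 Lower Bound of Theorem 6.1(a)

Keep the same $h$, and put $r=\lceil h^{-2\beta-d}\rceil$. Let $z_1,\dots,z_D$ be the lower corners of the dyadic cubes of side $h$. For arbitrary signs $s_{i,b}$, set
$$P_t(x)=1+c\,h^\beta\tau_t\sum_is_{i,\lfloor t/r\rfloor}\,\phi\Big(\frac{x-z_i}h\Big).$$
The signs change only when $\tau_t=0$. Each bump has integral zero and a support of diameter $O(h)$, so the drift per step is $O(ch^{\beta+\gamma}/r)$. For a small constant $c$, these trajectories form a submodel $\mathcal S'\subseteq\mathcal S$.

For large $n$, Fact A.4 gives $\exp(\Omega(nD/r))$ trajectories of $\mathcal S'$ at pairwise distance $d_n\gtrsim h^\beta$. Since $D/r\asymp h^{2\beta}$, we get $\mathcal E_n(\mathcal S')\gtrsim h^{2\beta}$. Theorem 5.1(i) yields $\Pi_n^H(\mathcal S')\gtrsim h^{2\beta}$.

The class of $\mathcal S'$ is finite, and any two of its members satisfy $H^2\lesssim h^\beta\,\mathrm{TV}$. Projecting an estimate onto this class at most doubles its total variation error. Therefore $\Pi_n^H(\mathcal S')\lesssim h^\beta\,\Pi_n(\mathcal S')$, which gives $\Pi(\mathcal S)\gtrsim h^\beta$. ∎

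### B.3 Proof of Theorem 6.1(b) and (c)

By Fact A.5 and (9), $\Delta_m\lesssim h^\beta+m\Delta h^{-\gamma}$ for every dyadic $h$. Take $h\asymp\Delta^{1/(3\beta+\gamma)}$ and $m\asymp h^{-2\beta}$. The additive term of Theorem 4.1(b) is then $O(\Delta^{\beta/(3\beta+\gamma)})$, which is $o(\Pi(\mathcal S))$ by part (a). This proves (b).

For (c), consider a window of length $r$. Constant trajectories and Fact A.6 give $R^H\gtrsim r^{-2\beta/(2\beta+d)}$. This settles the case $r=1$.

For $r\ge2$, put $s=\min(1,r\Delta)^{1/(\beta+d+\gamma)}$, and let $P_t(x)=1+c\,\tau_ts^\beta\phi(x/s)$. For small $c$, this trajectory belongs to $\mathcal S$. It has period $r$, so the multiset in the window has the same law at every time $t>r$. The same is then true of the output. Averaging the triangle inequality over pairs of times in a period gives
$$R^H\ge\frac1{4r^2}\sum_{t,t'\le r}H^2(P_t,P_{t'})\gtrsim s^{2\beta+d}.$$
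For every $r$, the larger of the two lower bounds is $\Omega(\Delta^\theta)$. ∎

### B.4 Proof of Theorem 6.2

Let $\delta=\Delta^{1/3}$. Describe $f$ within $\delta$ in supremum norm, using a number of choices that does not depend on $n$. Record $z_t$ on a grid of mesh comparable to $\delta$ once every $\lceil\delta/\Delta\rceil$ steps. Given one record, there are $O(1)$ possibilities for the next. This determines every $P_t$ within $O(\delta)$, so
$$\limsup_n\mathcal E_n\lesssim\delta^2+\Delta/\delta\asymp\Delta^{2/3}.$$
Theorem 5.1, the inequality $\Pi\le\sqrt{\Pi^H}$ and Theorem 4.1(a) give the upper bound.

For a window of length $r$, Fact A.6 gives $R\gtrsim r^{-1/(d+2)}$. If $r\ge2$, take $f(x)=1+c\cos(2\pi x_1)$ and $z_t=\min(1,r\Delta)\,\tau_t\,(1,0,\dots,0)$. The periodicity argument of Section B.3, applied to total variation, gives $R\gtrsim\min(1,r\Delta)$. The larger of these two bounds is $\Omega(\Delta^{1/(d+3)})$. ∎
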